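# The Price of Mean-Field Planning for Steering Excitatory Point Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

Interventions on excitatory point processes are often planned on a mean-field model, in which each event count is replaced by its intensity. If this model explodes under every admissible schedule of edge deletions, must the real process explode too? We show that it need not, even for linear dynamics, and we determine how wrong the mean-field verdict can be. Let $\rho$ be the smallest growth factor attainable in the mean-field model. Consider a Poisson autoregression on $N$ nodes with baseline intensity $\kappa\log N$, observed with delay $d$. For $\kappa>1$, the largest $\rho$ at which feedback can keep the expected counts bounded converges to
$$\Big(\kappa\log\frac{\kappa}{\kappa-1}\Big)^{1/(d+1)}.$$
For $\kappa<1$, it is $\exp(\Theta(N^{1-\kappa}))$. The upper bound holds for all weights and action sets, and lockdown budgets attain it. The same factor is the price of H-step mean-field lookahead. If any policy stabilizes a network, lookahead stabilizes it once transmission is reduced by slightly more than this factor. With a smaller reduction, lookahead can fail for every horizon, although it replans after each observation.

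## 1 Introduction

Infections and traffic jams trigger further events along the edges of a network. An authority can slow such a process by locking down cities or closing roads, but it can afford only a few closures at a time. The first thing it needs to know is whether its budget suffices to keep the process bounded.

Song, Ren and Li (2024) model this problem by a networked jump ODE with Poisson counts and choose edge deletions by H-step lookahead. To avoid sampling rollouts, they feed intensities back into the dynamics in place of counts. Their error bound for this mean-field approximation assumes bounded intensities and an influence matrix of spectral radius below one. It therefore does not cover networks that need intervention to remain stable.

For linear dynamics, one might expect the approximation to lose nothing. It gives the exact expected counts under every fixed schedule. Moreover, a deterministic positive switched system that can be stabilized at all can be stabilized by a periodic schedule (Fornasini and Valcher, 2012). Known results for controlled branching processes also find the same threshold in the stochastic and deterministic models (Mannor and Xu, 2012).

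In this paper, we show that this expectation is false. A controller can leave open whichever node happens to be quiet and spend the saved budget elsewhere. As a result, stabilizability can depend on the baseline intensity, which plays no role in the mean-field growth rate. Our main contributions are:

- We bound the advantage of feedback over the mean-field threshold. The bound is nonasymptotic and does not depend on the weights or the action set (Theorem 1).
- We show that the bound is asymptotically sharp for every observation delay, with a phase transition at baseline $\log N$ (Theorem 2).
- We show that the same factor is the sharp worst-case loss of mean-field lookahead with replanning (Theorem 3).

Related work and limitations are discussed in Appendices A and B. Appendices C–E contain the proofs.

## 2 Preliminaries

We write $|\cdot|$ for the $\ell_1$ norm and $\mathbf 1$ for the all-ones vector. Vector inequalities are coordinatewise.

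**Action.** A network consists of an influence matrix $\mathbf W=[w_{m\to n}]\ge0$ on $N$ nodes and a nonempty set $\mathcal A\subseteq\{0,1\}^{N\times N}$ of admissible deletions. For $\mathbf a\in\mathcal A$, let $\mathbf W_{\mathbf a}$ have $(n,m)$ entry $w_{m\to n}(1-\mathbf a_{mn})$. Two cases are of particular interest.

- A *lockdown budget* allows at most $K$ nodes from a given set to be locked. Locking a node deletes its outgoing edges.
- An *edge budget*, as in Song et al., bounds the number and the total cost of the deleted edges.

**Environment.** Fix a baseline $\mu>0$ and a memory parameter $C\in[0,1)$, and put $D=1-C$. Starting from $\mathbf h^0\in\mathbb R_+^N$, the latent states $\mathbf h^t$, counts $\mathbf x^t$ and outputs $\mathbf z^t$ evolve by
$$x^t_n\sim\mathrm{Poi}(\mu+h^t_n),\qquad \mathbf z^t=C\mathbf h^t+D\mathbf x^t,\qquad \mathbf h^{t+1}=\mathbf W_{\mathbf a^t}\mathbf z^t. \tag{1}$$
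The counts at time $t$ are independent given the past. This is the linear jump model in the appendix of Song et al., with scalar latent states, zero drift and affine intensity. The normalization $C+D=1$ only rescales $\mathbf W$. For $C=0$, (1) is the linear Poisson autoregression.

**Policy.** Let $\mathcal F_t$ be generated by $\mathbf x^0,\dots,\mathbf x^t$ and an independent random seed, and by the seed alone when $t<0$. A policy has *delay* $d\ge0$ if each $\mathbf a^t$ is $\mathcal F_{t-d}$-measurable. A policy that reads $\mathbf h^t$, as in Song et al., has delay $1$. A policy *stabilizes* the network if $\sup_t\mathbb E|\mathbf x^t|<\infty$ for every $\mathbf h^0$. Throughout, $C$ and $d$ are fixed, and *stabilizable* refers to policies with delay $d$.

**Mean Field Model.** Replacing counts by intensities in (1) gives
$$\hat{\mathbf z}^{k+1}=\mathbf W_{\mathbf a^k}\hat{\mathbf z}^k+D\mu\mathbf 1. \tag{2}$$
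Let $m_t$ be the minimum of $\mathbf 1^\top\mathbf W_{\mathbf a^{t-1}}\cdots\mathbf W_{\mathbf a^0}\mathbf 1$ over all admissible sequences. Since $m_t$ is submultiplicative, we can define
$$\rho=\lim_{t\to\infty}m_t^{1/t}=\inf_{t\ge1}m_t^{1/t}. \tag{3}$$
This is the joint spectral subradius of $\{\mathbf W_{\mathbf a}\}$. If $\rho>1$, then (2) explodes under every schedule. Our object of study is
$$\rho^*(N,\mu)=\sup\{\rho:\ (\mathbf W,\mathcal A)\text{ has }N\text{ nodes and is stabilizable}\}.$$
If the mean-field threshold were always correct, $\rho^*$ would equal $1$.

## 3 A Universal Limit on Feedback

For $u\in[0,1)$, define
$$g(u)=\int_0^1(1-u)^s\,ds=\frac{u}{-\log(1-u)},\qquad G(u)=C+Dg(u).$$
Both functions are continuous, strictly decreasing and concave, and both equal $1$ at $0$. Let $M$ be the maximum of $N$ independent exponential variables of rate $\mu$, and put
$$\Gamma=\mathbb E\big[G(M);\,M<1\big].$$

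**Theorem 1 (Growth Under Any Policy).** *For every network, initial state and policy with delay $d$, there is $c>0$ such that*
$$\mathbb E|\mathbf x^{k(d+1)}|\ge c\,\big(\Gamma\rho^{d+1}\big)^k\qquad\text{for all }k\ge1.$$
*In particular, $\rho^*(N,\mu)\le\Gamma^{-1/(d+1)}$.*

Since $G(u)\ge1-u$, we have $\Gamma\ge1-\mathbb EM\ge1-(1+\log N)/\mu$. The mean-field threshold is thus asymptotically correct when $\mu\gg\log N$, uniformly over all networks.

The delay enters as follows. During $d+1$ consecutive steps, the controller cannot react to new noise. We show that the downward fluctuations accumulated over these steps obey the same tail bound as those of a single step.

## 4 Attaining the Limit: Two Regions and One Budget

**The Network.** Take an integer $K\ge1$ and parameters $0<b\le1/8$, $r\ge1$, $\Lambda\ge5$ and $Q\ge1$. A *line* is a directed path on $d+1$ nodes. Its first node is its *entry* and its last node is its *exit*.

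Region $A$ has lines $A_0,A_1,\dots,A_K$ with *gains* $b,r,\dots,r$. Region $B$ has lines $B_0,B_1$ with gains $b,\Lambda$. We connect them in one of two ways, obtaining cycles of length $\ell$.

- *Lockdown version* ($\ell=d+1$). Every exit has an edge to every entry of its own region.
- *Edge version* ($\ell=d+2$). Each region has an additional hub. Every exit has an edge to its region's hub, and the hub has an edge to every entry of that region.

The *nominal weight* of an edge leaving an exit is the gain of that line. All other edges have nominal weight $1$. Entries have scale $q_n=1$, and all other nodes have scale $q_n=Q$. We set $w_{m\to n}$ equal to the nominal weight times $q_n/q_m$. A large $Q$ makes the noise away from the entries negligible.

To *close* a line is to delete the edges leaving its exit. An action closes at most $K$ of the $K+1$ lines $A_1,\dots,A_K,B_1$. In the first version, this is a lockdown budget. In the second, it is an edge budget in which all other edges are too costly to delete. We take $K=\lfloor(N-2)/(d+1)\rfloor-3$ and add isolated nodes to reach $N$.

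**The Policy.** The controller sees the outputs at the entries just when it must act at the exits. Fix a threshold $\zeta$.

- If one of $A_1,\dots,A_K$ has entry output at most $\zeta$, leave one such line open. Close the other $K-1$ and close $B_1$.
- Otherwise raise an *alarm* and close $A_1,\dots,A_K$.

Every action leaves a high-gain line open, which forces growth in the mean-field model. In the real process, the quietest of many lines carries much less than its mean. Region $A$ can therefore remain small while $B_1$ is almost always closed.

**Theorem 2 (Sharp Gap).** *Let $\mu=\kappa\log N$, with $\kappa>0$ fixed and $N\to\infty$.*

1. *If $\kappa>1$, then $\rho^*(N,\mu)\to G(1/\kappa)^{-1/(d+1)}$.*
2. *If $\kappa<1$ and $C=0$, then $\log\rho^*(N,\mu)=\Theta(N^{1-\kappa})$.*

*Both statements remain true when the supremum is restricted to lockdown budgets. In part 1, every value below the limit is exceeded by networks whose weights are bounded independently of $N$.*

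*When the supremum is restricted to edge budgets, part 2 remains true, and in part 1 the limit inferior is at least $G(1/\kappa)^{-1/(d+2)}$.*

For $C=0$, the constant has a branching interpretation. The identity $r=1/g(u)$ is equivalent to $u=1-e^{-ru}$. Hence the extremal value of $\rho^{d+1}$ is the mean of the Poisson Galton–Watson process whose survival probability is $(\log N)/\mu$.

## 5 Consequences for Online Planning

**H-step Lookahead.** At time $t$, the planner computes $\mathbf p^t=\mathbb E[\mathbf z^t\mid\mathcal F_{t-d}]$ by running (2) from its last observation. Starting (2) at $\hat{\mathbf z}^0=\mathbf p^t$, it chooses $H\ge1$ actions that minimize
$$\sum_{k=1}^H\gamma^k|\hat{\mathbf z}^k|,\qquad\gamma\in(0,1],$$
and executes the first. The predicted intensity is $\hat{\mathbf z}^k+C\mu\mathbf 1$, so this is the mean-field cost of Song et al. up to an additive constant. The planner knows the true model and optimizes exactly. Ties may be broken arbitrarily.

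Replanning makes lookahead a feedback policy, so it might conceivably recover the gain in Theorem 2. In the worst case, it recovers none of it.

**Theorem 3 (Price of Lookahead).**

1. *Suppose that $(\mathbf W,\mathcal A)$ is stabilizable and $\theta>\Gamma^{-1/(d+1)}$. Then lookahead with $\gamma=1$ and any sufficiently large $H$ stabilizes $(\mathbf W/\theta,\mathcal A)$.*
2. *Let $\mu=\kappa\log N$ with $\kappa>1$, and fix $1\le\theta<G(1/\kappa)^{-1/(d+1)}$. For all large $N$, there is a stabilizable network with a lockdown budget such that lookahead on $(\mathbf W/\theta,\mathcal A)$ satisfies*
$$\limsup_{t\to\infty}\big(\mathbb E|\mathbf x^t|\big)^{1/t}>1$$
*for every $H$, every $\gamma$ and every initial state.*

*Part 2 holds for edge budgets with $d+2$ in place of $d+1$. If $\kappa<1$ and $C=0$, it holds for both kinds of budget with $1\le\theta\le\exp(cN^{1-\kappa})$, for some $c>0$.*

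For $\kappa>1$ we have $\Gamma\to G(1/\kappa)$, so the two parts match. Table 1 evaluates the common limit.

| | $\kappa=1.1$ | $\kappa=1.5$ | $\kappa=2$ | $\kappa=5$ | $\kappa=10$ |
|---|---|---|---|---|---|
| $d=0$ | 2.64 | 1.65 | 1.39 | 1.12 | 1.05 |
| $d=1$ | 1.62 | 1.28 | 1.18 | 1.06 | 1.03 |
| $d=2$ | 1.38 | 1.18 | 1.12 | 1.04 | 1.02 |

*Table 1: The limiting price of mean-field planning for $C=0$.*

## 6 Conclusions

A model that predicts every fixed intervention exactly in expectation can still misjudge whether a process can be contained. For linear excitatory networks, the worst-case error is governed by the ratio of the baseline to $\log N$ and by the observation delay. When the baseline is much larger than $\log N$, mean-field lookahead needs only a small safety margin. When events are sparse and $C=0$, no constant margin suffices.

## A Related Work

**Controlled Branching Processes.** When each individual receives its own action, the control problem reduces to one about nonnegative mean matrices (Pliska, 1976). Closest to our question, Mannor and Xu (2012) maximize growth under a shared resource constraint. For positive reproduction matrices, they prove that the stochastic and deterministic models have the same threshold and supercritical growth rate. We minimize growth, and our actions can disconnect the network. Khabou et al. (2026) study mean-field approximation of uncontrolled Poisson autoregressions on large networks.

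**Switched Systems.** Fornasini and Valcher (2012) reduce stabilization of positive switched systems to periodic switching. Jungers and Mason (2016) study feedback that beats the joint spectral subradius for signed matrices, and they show that this cannot happen for positive matrices. The gap in our model comes from Poisson noise. Our geometric-mean certificate for $\rho$ is an instance of the antinorm method (Guglielmi and Protasov, 2013).

**Fluid Models and Opportunistic Control.** Bramson (1999) constructed a stable queueing network with an unstable fluid model, so qualitative failures of deterministic approximations are known. Gaining from the best of many independent fluctuations is the idea behind multiuser diversity (Knopp and Humblet, 1995). To our knowledge, neither a bound on the stabilization gap that is uniform over excitatory networks nor its sharp value has appeared before.

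**Predictive Control.** Our Lemma 3 adapts the long-horizon argument of Grimm et al. (2005), using the value function for a stochastic drift condition as in Chatterjee and Lygeros (2013). Schurig et al. (2026) and Talaei et al. (2026) give guarantees for deterministic positive systems and epidemics. Trodden and Li (2026) exhibit failures of planning on expected dynamics under random input losses.

## B Limitations

Our results concern the linear model (1) and stability of the first moment. For edge budgets with $\kappa>1$, we place the exponent between $1/(d+2)$ and $1/(d+1)$ but do not determine it. We do not treat the critical window $\kappa=1$. For $\kappa<1$, the assumption $C=0$ is needed: the inequality $\mathbf z^{t+1}\ge C\mathbf W_{\mathbf a^t}\mathbf z^t$ gives $\rho^*\le1/C$.

The extremal networks have two regions that interact only through the budget. Some such separation is necessary.

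**Proposition 1.** *Suppose that, for some $T$, every product of $T$ admissible matrices is entrywise positive. If $\rho>1$, then no policy stabilizes the network.*

*Proof.* We first record a consequence of Markov's inequality. At any node with latent state $h>0$,
$$\mathbb P\big(|z-h|>\varepsilon h\mid h\big)\le\frac{\mathbb E[(x-h)^2\mid h]}{\varepsilon^2h^2}=\frac{h+\mu+\mu^2}{\varepsilon^2h^2}. \tag{4}$$

Let $\delta>0$ be the smallest entry of any product of length $T$. A product $\Pi$ of length $t\ge T$ satisfies $\Pi\mathbf 1\ge\delta m_{t-T}\mathbf 1$, where $m_0=N$. No admissible matrix has a zero row. By (3), there is therefore $c>0$ with $\Pi\mathbf 1\ge c\rho^t\mathbf 1$ for products of every length $t$.

Choose $\varepsilon>0$ with $\tau=(1-\varepsilon)\rho>1$. For any $Y$, the event $\mathbf z^0\ge Y\mathbf 1$ has positive probability. On this event, $\mathbf h^t\ge cY\tau^t\mathbf 1$ as long as $\mathbf z^s\ge(1-\varepsilon)\mathbf h^s$ for $1\le s<t$. By (4), the conditional probability that the latter inequality ever fails is $O(1/Y)$. For large $Y$, the intensities thus grow exponentially with positive probability. ∎

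## C Technical Details of the Universal Limit

Write $L=d+1$. For a fixed $t$, the actions $\mathbf a^t,\dots,\mathbf a^{t+d}$ are $\mathcal F_t$-measurable. Put $\Pi_t=\mathbf W_{\mathbf a^{t+d}}\cdots\mathbf W_{\mathbf a^t}$.

**Lemma 1.** *For every $u\in(0,1)$,*
$$\mathbb P\big(\mathbf z^{t+L}\ge G(u)\,\Pi_t\mathbf z^t\mid\mathcal F_t\big)\ge(1-e^{-\mu u})^N.$$

*Proof.* We condition on $\mathcal F_t$ throughout. For a vector $\mathbf s\ge0$, put $u_m=1-e^{-Ds_m}$ and $U(\mathbf s)=\max_mu_m$. Then $u_m=Ds_mg(u_m)$, so the Poisson Laplace transform gives, for $j>t$,
$$\begin{aligned}\mathbb E\big[e^{-\mathbf s\cdot\mathbf z^{j}}\mid\mathcal F_{j-1}\big]&=\exp\Big(-\mu\sum_mu_m-\sum_ms_mG(u_m)h^j_m\Big)\\&\le\exp\big(-\mu U(\mathbf s)-G(U(\mathbf s))\,\mathbf s\cdot\mathbf h^j\big).\end{aligned} \tag{5}$$

Fix a node $n$ and $\sigma\ge0$. Starting from $\mathbf s^L=\sigma\mathbf e_n$, define for $k=L,\dots,1$
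$$U_k=U(\mathbf s^k),\qquad \mathbf s^{k-1}=G(U_k)\,\mathbf W_{\mathbf a^{t+k-1}}^\top\mathbf s^k.$$
These quantities are $\mathcal F_t$-measurable. Applying (5) $L$ times yields
$$\mathbb E\big[e^{-\sigma z_n^{t+L}}\mid\mathcal F_t\big]\le\exp\Big(-\mu\sum_kU_k-\sigma(\Pi_t\mathbf z^t)_n\prod_kG(U_k)\Big). \tag{6}$$

The sum $\sum_kU_k$ is continuous in $\sigma$, vanishes at $\sigma=0$, and is at least $1-e^{-D\sigma}$. We can therefore choose $\sigma>0$ so that it equals $u$. The function $1-G$ is convex and vanishes at $0$, so it is superadditive. Hence
$$\prod_kG(U_k)\ge1-\sum_k\big(1-G(U_k)\big)\ge G(u).$$
Markov's inequality and (6) now give
$$\mathbb P\big(z_n^{t+L}<G(u)(\Pi_t\mathbf z^t)_n\mid\mathcal F_t\big)\le e^{-\mu u}. \tag{7}$$

Generate the counts at times $t+1,\dots,t+L$ by applying Poisson quantile functions to independent uniform variables. Poisson quantiles are nondecreasing in the mean, and the matrices are fixed and nonnegative. Thus $\mathbf z^{t+L}$ is a nondecreasing function of the uniform variables. Harris's inequality (Harris, 1960) states that increasing events of independent variables are positively correlated. Applying it to the complements of the $N$ events in (7) proves the lemma. ∎

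**Proof of Theorem 1.** Let $\xi_t$ be the largest number in $[0,1]$ with $\mathbf z^{t+L}\ge\xi_t\Pi_t\mathbf z^t$. By Lemma 1,
$$\mathbb P(\xi_t\ge G(u)\mid\mathcal F_t)\ge\mathbb P(M\le u)\qquad\text{for }0<u<1.$$
So $\xi_t$ conditionally dominates the variable that equals $G(M)$ on $\{M<1\}$ and $0$ otherwise. In particular, $\mathbb E[\xi_t\mid\mathcal F_t]\ge\Gamma$.

The event $E=\{\mathbf x^0\ge\mathbf 1\}$ has positive probability. On $E$ we have $\mathbf z^0\ge D\mathbf 1$. Whatever actions are realized, (3) then gives
$$|\mathbf z^{kL}|\ge D\,m_{kL}\prod_{j<k}\xi_{jL}\ge D\rho^{kL}\prod_{j<k}\xi_{jL}.$$
Successive conditioning yields $\mathbb E|\mathbf z^{kL}|\ge D\,\mathbb P(E)(\Gamma\rho^L)^k$. Finally, $\mathbb E|\mathbf x^t|=\mathbb E|\mathbf z^t|+C\mu N$. ∎

## D Technical Details of the Construction

We treat both versions together. Place entries in layer $0$, subsequent nodes of each line in layers $1,\dots,d$, and any hubs in layer $d+1$. Every edge advances the layer by one modulo $\ell$. Apart from the isolated nodes, the process therefore splits into $\ell$ interleaved *copies*, indexed by time minus layer modulo $\ell$. Each action affects exactly one copy.

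A *round* of a copy is one passage from the entries back to the entries. When a round starts at time $t\ge1$, all entries of $A$ have a common latent state $y$, and all entries of $B$ have a common latent state $v$. We write $y',v'$ for the values one round later. The only action affecting the round is $\mathbf a^{t+d}$, which may depend on the entry outputs at time $t$. The policy of Section 4 thus has delay $d$. Its first $d$ actions are arbitrary.

Let $\alpha$ and $\beta$ be the sums of the gains of the open lines in $A$ and $B$. For $\eta\in(0,1)$, put
$$R=\min\{r^{1-\eta}b^\eta,\ b^{1-\eta}\Lambda^\eta\}.$$

**Proposition 2.** *Every action satisfies $\alpha^{1-\eta}\beta^\eta\ge R$. Consequently, $\rho\ge R^{1/\ell}$.*

*Proof.* The lines $A_0$ and $B_0$ are always open, as is at least one other line. Hence either $\alpha\ge r$ and $\beta\ge b$, or $\alpha\ge b$ and $\beta\ge\Lambda$. This proves the first claim.

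The scales cancel along any path between entries. Over $k$ rounds, the total weight of surviving paths from the entries of $A$ to a fixed entry of $A$ is therefore $\prod_j\alpha_j$. In $B$, it is $\prod_j\beta_j$. One of these products is at least $R^k$, so $m_{k\ell}\ge R^k$. ∎

Let $Z(y)=Cy+D\,\mathrm{Poi}(\mu+y)$ denote the output of an entry with latent state $y$. It is stochastically increasing in $y$.

**Lemma 2.** *Suppose that $y_0,\zeta\ge0$, $s>0$ and $\varepsilon\in(0,1]$ satisfy*
$$2sb\le1,\qquad \Lambda\,\mathbb P(Z(y_0)>\zeta)^K\le\tfrac18, \tag{8}$$
$$(1+\varepsilon)r\zeta+4b(\mu+y_0)+\varepsilon\mu\le y_0-\tfrac2s\log\Lambda, \tag{9}$$
$$(1+2rs/Q)^{d+1}\le1+\varepsilon,\qquad 2r(2d+1)\le\varepsilon Q. \tag{10}$$
*Then the policy of Section 4 stabilizes the network.*

*Proof.* Consider one round, with all expectations conditional on its initial state $(y,v)$. Let $Z_0,\dots,Z_K$ be the independent entry outputs in $A$. The action is determined by $\mathcal G=\sigma(Z_1,\dots,Z_K)$. With or without an alarm, the gain-weighted sum $S$ of the entry outputs of the open lines in $A$ satisfies $S\le r\zeta+bZ_0$.

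*Step 1: region $A$.* Consider a node of scale $q$ with latent state $qw$ and output $qw'$. For $0\le\sigma\le q$, the inequality $e^x-1\le x(1+x)$ on $[0,1]$ gives
$$\log\mathbb E[e^{\sigma w'}\mid w]=\sigma Cw+(\mu+qw)(e^{\sigma D/q}-1)\le\sigma\Big(1+\frac\sigma q\Big)\Big(w+\frac\mu q\Big). \tag{11}$$
These rescaled variables propagate with the nominal weights.

Starting from $e^{sy'}$, apply (11) backwards through the nodes of scale $Q$ that feed $y'$. At most two lines of $A$ are open, so there are at most $2d+1$ such nodes, with at most $d+1$ on any path. By induction and (10), every exponent is at most $2rs\le Q$. Each application multiplies an exponent by at most $1+2rs/Q$ and adds at most $2rs\mu/Q$ to the logarithm. Therefore
$$\log\mathbb E[e^{sy'}\mid Z_0,\dots,Z_K]\le(1+\varepsilon)sS+\varepsilon s\mu.$$

Now apply (11) to $Z_0$, with $q=1$ and $\sigma=(1+\varepsilon)sb\le1$. By (9) and $4b\le1$,
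$$\begin{aligned}\log\mathbb E[e^{sy'}\mid\mathcal G]&\le s\big[(1+\varepsilon)r\zeta+4b(\mu+y)+\varepsilon\mu\big]\\&\le sy_0-2\log\Lambda+s(y-y_0)^+.\end{aligned}$$
Define $\varphi(y)=1+\Lambda^2e^{s(y-y_0)}$ and $\psi(y)=e^{s(y-y_0)^+}$. We have shown that
$$\mathbb E[\varphi(y')\mid\mathcal G]\le2\psi(y)\le\tfrac12\varphi(y)+2. \tag{12}$$

*Step 2: region $B$.* Given $\mathcal G$, the variables $v'$ and $y'$ are independent. Moreover, $\mathbb E[v'\mid\mathcal G]\le\beta v+c$, where $\beta=b+\Lambda\mathbf 1_{\rm alarm}$ and $c$ does not depend on the state.

If $y\le y_0$, then (8) gives $\mathbb E\beta\le1/4$. If $y>y_0$, we use $\beta\le\Lambda+1\le\Lambda^2/4$. In both cases, $2\psi(y)\,\mathbb E\beta\le\varphi(y)/2$. Combining this with (12) gives
$$\mathbb E[v'\varphi(y')]\le\tfrac12v\varphi(y)+c\big(\tfrac12\varphi(y)+2\big). \tag{13}$$

*Step 3: iteration.* At any fixed time, all variables in (1) have finite exponential moments of every order. Iterating (12) bounds the unconditional expectation of $\varphi(y)$ over all rounds. Iterating (13) then bounds that of $v\varphi(y)$. Thus $\mathbb Ey$ and $\mathbb Ev$ are bounded in each copy. Within a round, the expected counts are at most an affine function of these two numbers, which proves stability. ∎

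**Proposition 3.** *Let $\mu=\kappa\log N$. In either version, the following hold for all large $N$.*

1. *Fix $\kappa>1$ and $1\le R_0<1/G(1/\kappa)$. There are $b,r,\Lambda,Q,\eta$, independent of $N$, for which the network is stabilizable and $R>R_0$.*
2. *If $\kappa<1$ and $C=0$, there are parameters for which the network is stabilizable and $\log R\ge cN^{1-\kappa}$, where $c>0$ is independent of $N$.*

*Proof.* For part 1, choose $0<u<1/\kappa$ and $r$ with $R_0<r<1/G(u)$. Since $g(u)>1-u$, we may set
$$y_0=\frac{\mu(1-u)}{g(u)-1+u},\qquad\zeta=G(u)y_0,\qquad s=1.$$
With $\lambda=\mu+y_0$, direct substitution gives
$$g(u)y_0=(1-u)\lambda,\qquad\lambda\big[u+(1-u)\log(1-u)\big]=\mu u.$$
Stirling's formula, applied to the Poisson mass at $\lfloor(1-u)\lambda\rfloor$, yields
$$\mathbb P(Z(y_0)\le\zeta)=\mathbb P\big(\mathrm{Poi}(\lambda)\le(1-u)\lambda\big)\ge e^{-\mu u-O(\log\mu)}.$$
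Since $K=\Theta(N)$, it follows that
$$\mathbb P(Z(y_0)>\zeta)^K\le\exp\big(-N^{1-\kappa u-o(1)}\big)\to0.$$

The ratio $y_0/\mu$ is constant and $rG(u)<1$. We can thus fix $\varepsilon$ and $b$ so small that the left side of (9) is at most $(1-\varepsilon)y_0$. Next fix $\eta$ so small that $r^{1-\eta}b^\eta>R_0$, then $\Lambda\ge5$ so large that $b^{1-\eta}\Lambda^\eta>R_0$, and then $Q$ satisfying (10). None of these choices depends on $N$. Conditions (8) and (9) hold for large $N$, so Lemma 2 applies.

For part 2, take
$$y_0=1,\quad\zeta=0,\quad s=2K,\quad b=K^{-2},\quad\varepsilon=K^{-1},\quad r=\Lambda=\exp\big(Ke^{-\mu-1}/2\big),$$
and choose $Q$ to satisfy (10). We have $\Lambda\to\infty$ and
$$\mathbb P(Z(1)>0)^K=(1-e^{-\mu-1})^K\le\Lambda^{-2},$$
so (8) holds for large $N$. The left side of (9) tends to $0$, while its right side is at least $1/2$. Lemma 2 therefore applies. With $\eta=1/2$, we get $R=\Lambda^{1/2}/K$, as required. ∎

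**Proof of Theorem 2.** All lower bounds follow from Propositions 2 and 3.

For the upper bounds we use Theorem 1. Since $\mathbb P(M\le u)=(1-N^{-\kappa u})^N$, we have $M\to1/\kappa$ in probability. If $\kappa>1$, this gives $\Gamma\to G(1/\kappa)$.

If $\kappa<1$ and $C=0$, take $u=1-1/\mu$. Then
$$\Gamma\ge g(u)\,\mathbb P(M\le u)=\frac{1-1/\mu}{\log\mu}\,\big(1-eN^{-\kappa}\big)^N=\exp\big(-O(N^{1-\kappa})\big).\qquad∎$$

## E Technical Details of Online Planning

**Lemma 3.** *If $\rho<1$, lookahead with $\gamma=1$ stabilizes the network for all sufficiently large $H$.*

*Proof.* Let $\Phi_H(\mathbf p)$ be the minimum of $\sum_{k=0}^H|\hat{\mathbf z}^k|$ over trajectories of (2) starting at $\mathbf p$. As a minimum of affine functions, $\Phi_H$ is concave.

Some $T$ has $m_T<1$. When a minimizing sequence of length $T$ is repeated periodically, products of consecutive matrices decay geometrically in their length. Hence there is $c>1$ such that
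$$\Phi_H(\mathbf p)\le c(|\mathbf p|+H)\qquad\text{for all }H\text{ and all }\mathbf p\ge0. \tag{14}$$

On an optimal trajectory from $\mathbf p$, some $k\in\{1,\dots,H\}$ has $|\hat{\mathbf z}^k|\le\Phi_H(\mathbf p)/H$. Follow this trajectory from $\hat{\mathbf z}^1$ to $\hat{\mathbf z}^k$, and then continue optimally for $H-k+1$ steps. Using (14) twice gives
$$\begin{aligned}\Phi_H(\hat{\mathbf z}^1)&\le\Phi_H(\mathbf p)-|\mathbf p|+c\Big(\frac{\Phi_H(\mathbf p)}H+H\Big)\\&\le\Big(1-\frac1c+\frac cH\Big)\Phi_H(\mathbf p)+(c+1)H.\end{aligned}$$

For $\mathbf p=\mathbf p^t$, we have $\mathbb E[\mathbf p^{t+1}\mid\mathcal F_{t-d}]=\hat{\mathbf z}^1$. By Jensen's inequality, the same bound holds for $\mathbb E[\Phi_H(\mathbf p^{t+1})\mid\mathcal F_{t-d}]$. If $H>c^2$, it follows that $\mathbb E\Phi_H(\mathbf p^t)$ is bounded. So is $\mathbb E|\mathbf x^t|=\mathbb E|\mathbf p^t|+C\mu N$. ∎

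The next lemma shows that lookahead keeps the two regions comparable in size. Once both are large, it does not bring $A$ back to the level at which noise can be exploited.

**Lemma 4.** *Take either network of Section 4, and let $\theta\ge1$ satisfy $\theta^\ell<R$. For every $H$, $\gamma$ and initial state, lookahead on $(\mathbf W/\theta,\mathcal A)$ satisfies $\limsup_t(\mathbb E|\mathbf x^t|)^{1/t}>1$.*

*Proof.* Constants may depend on the model, $\theta$, $H$ and $\gamma$, but not on the state. Fix $\varepsilon\in(0,1)$ with
$$\tau:=(1-\varepsilon)^\ell R/\theta^\ell>1,\qquad\Big(\frac{1+\varepsilon}{1-\varepsilon}\Big)^\ell\le2.$$
Follow the copy that occupies the entries at time $0$. Call a round *good* if $|z-h|\le\varepsilon h$ at each of its nodes.

*Step 1: good rounds produce growth.* The lines $A_0$ and $B_0$ are always open. As long as the earlier layers of a round satisfy the condition, each latent state in the next layer is at least a constant times $\min(y,v)$. By (4), when $\min(y,v)\ge1$,
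$$\mathbb P(\text{the round is not good}\mid\text{past})\le c_1/\min(y,v). \tag{15}$$
In a good round, the ratios $\theta^\ell y'/(\alpha y)$ and $\theta^\ell v'/(\beta v)$ lie in $[(1-\varepsilon)^\ell,(1+\varepsilon)^\ell]$. Proposition 2 then gives
$$(y')^{1-\eta}(v')^\eta\ge\tau\,y^{1-\eta}v^\eta. \tag{16}$$

*Step 2: the planner balances the regions.* Consider a good round with $\min(y,v)\ge1$. At the decision time, the predicted exit outputs are within constant factors of $y$ in $A$ and of $v$ in $B$.

Suppose that a plan initially leaves $B_1$ open. Replace each of its actions on this copy by the action that closes only $B_1$. The other copies are unaffected. No predicted output in $B$ increases, and the first-step cost in $B$ falls by at least $v/c_2$. The total cost in $A$ rises by at most $c_2y$, since the horizon is fixed. The plan is therefore not optimal if $v>c_2^2y$. The same comparison, with the action that closes $A_1,\dots,A_K$, applies when $y/v$ is large. Thus there is $J_0>1$ with the following properties.

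- If $v/y\ge J_0$, the planner closes $B_1$. Then $\alpha\ge r$ and $\beta=b$, so $v'/y'\le2(b/r)\,v/y\le v/y$.
- If $y/v\ge J_0$, the planner closes $A_1,\dots,A_K$. Then $\alpha=b$ and $\beta\ge\Lambda$, so $y'/v'\le y/v$.

In any good round, the ratio $v/y$ changes by at most a constant factor $J_1$ in either direction. Hence $J=\max(v/y,y/v)$ satisfies
$$J'\le\max(J,J_0J_1). \tag{17}$$

*Step 3: escape.* Let $Y\ge|\mathbf h^0|$ be a large integer. With positive probability, all entry counts at time $0$ equal $Y$, and the remaining nodes of the first round satisfy $|z-h|\le\varepsilon h$. The next round then starts with $y,v\in[Y/c_3,c_3Y]$.

After $k$ further good rounds, (16) and (17) give $\min(y,v)\ge Y\tau^k/c_4$, where $c_4$ does not depend on $Y$. By (15), the conditional probability that some round is not good is at most
$$\frac{c_1c_4}{Y}\sum_{k\ge0}\tau^{-k},$$
which is below $1/2$ for large $Y$. The latent states therefore grow exponentially with positive probability. The claim follows from $\mathbb E|\mathbf x^t|\ge\mathbb E|\mathbf h^t|$. ∎

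**Proof of Theorem 3.** For part 1, Theorem 1 shows that $(\mathbf W/\theta,\mathcal A)$ has subradius $\rho/\theta<1$, so Lemma 3 applies.

For part 2 and its edge-budget version, use Proposition 3 with $R_0=\theta^\ell$, and then apply Lemma 4. For $\kappa<1$ and $C=0$, use the second part of Proposition 3, with the constant $c$ in the theorem small enough that $\theta^\ell<R$. ∎
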